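# Minimax Rates for Identifiable Causal Functions: Districts, Mechanisms, and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to read the minimax rate of a dose or heterogeneous response curve off a causal graph with hidden variables. The results cover every graph that identifies the effect, for continuous arguments and a bounded outcome without children. We assume that the observed density is bounded below and lies in a ball of a reproducing kernel Hilbert space (RKHS).

If the district factors of the graph are $s$-Hölder in the arguments of the curve, the sup norm rate is $(\log n/n)^{s/(2s+\kappa)}$, where $\kappa$ is the largest number of arguments that enter one relevant district. If the individual mechanisms are $s$-Hölder, then $\kappa$ drops to the largest number that enter one relevant mechanism, and hidden confounding costs at most a power of $\log n$. We determine that power when each relevant district is a single node or has a common hidden parent.

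The upper bounds hold for every bounded kernel and for covariates in general spaces. The lower bounds hold for Euclidean variables and product Matérn kernels of low enough order. Under an approximation condition on the kernel, we also obtain uniform confidence bands.

## 1 Introduction

### 1.1 Motivation

A causal function describes how an outcome $Y$ would respond if treatments $D$ were set to $d$, possibly within a subpopulation $V=v$. Whether a causal graph identifies such a function is completely understood (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2008). How accurately it can be estimated, when $d$ and $v$ are continuous, has been studied one graph at a time.

Singh, Xu and Gretton (2020) treat the back door and front door graphs. They observe that an RKHS lets the analyst separate regression from integration, with covariates in general spaces. They prove sup norm rates that at best approach $n^{-1/4}$, and they offer their construction as a template for other estimands. This raises two questions. Does the separation extend to every identifiable effect? If so, which feature of the graph sets the best possible rate?

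The number of arguments of the curve is not the answer. Consider $H$ successive doses, each acting directly only on the next health measurement, with a hidden frailty that affects all the measurements. The $g$ formula conditions on the whole history, and the response surface has $H$ arguments. Yet with smooth mechanisms, the surface can be estimated at a one dimensional rate, up to a power of $\log n$ that cannot be removed.

### 1.2 Contribution

Throughout, the effect is identifiable, its arguments are continuous, and the outcome is bounded and has no children. The observed density is bounded below and belongs to an RKHS ball.

Conceptually, we extend the separation to every identification formula. For any bounded kernel, an integral of an identifiable factor against a bounded test function $g$ can be estimated with error of order $\|g\|_2n^{-1/2}+\|g\|_\infty n^{-1}$ (Theorem 4.1). This is the accuracy of a sample average from an experiment.

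Statistically, we express rates through
$$
r_n(\kappa,\mu)=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+\kappa}}(\log n)^{\frac{(\mu-1)(s+\kappa)}{2s+\kappa}} \tag{1}
$$
and four integers $\kappa_{\rm dis},\kappa_{\rm mec},\mu_-,\mu_+$ computed from the graph.

- With smooth district factors, the minimax sup norm risk has order $r_n(\kappa_{\rm dis},1)$.
- With smooth mechanisms, it lies between the orders $r_n(\kappa_{\rm mec},\mu_-)$ and $r_n(\kappa_{\rm mec},\mu_+)$. This determines the power of $n$ for every graph, and the power of $\log n$ whenever $\mu_-=\mu_+$.

The upper bounds are in Theorem 6.1. The lower bounds, in Theorem 6.2, require Euclidean variables and a sufficiently rich RKHS. They remain valid when treatments are assigned uniformly at random.

For inference, we give bootstrap uniform confidence bands for our estimator when the feature map can be approximated at a polynomial rate (Theorem 6.3).

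Three limitations should be stated. We place the RKHS assumption on the joint density, whereas Singh, Xu and Gretton place it on regressions and conditional mean embeddings. Our estimator uses the constants of the model and involves integrals, so it lacks their one line form. Finally, the exact power of $\log n$ remains open when $\mu_-<\mu_+$.

## 2 Related work

For selection on observables, dose response estimation goes back to partial means (Newey, 1994) and doubly robust smoothing (Kennedy et al., 2017). Bonvini and Kennedy (2022) and Kennedy et al. (2024) study rough nuisance functions, a regime that we do not address.

The closest RKHS result is due to Kim and Wang (2026). For the back door graph, they obtain minimax rates that are governed by the curve and not by the covariates. Mou et al. (2023) obtain instance optimal rates for linear functionals of an RKHS regression. Singh, Xu and Gretton (2021) give upper bounds for mediated and time varying responses. Uniform bands are available for kernel ridge regression (Singh and Vijaykumar, 2023) and for the back door dose response (Takatsu and Westling, 2025).

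For general graphs, we rely on the district factorization (Tian and Pearl, 2002; Richardson et al., 2023) and its use for conditional effects (Tian, 2004). Jung, Tian and Bareinboim (2021) and Bhattacharya, Nabi and Shpitser (2022) develop semiparametric estimators in hidden variable graphs with discrete treatments. We know of no earlier minimax rate for continuous treatments in general graphs.

Several of our tools are classical:

- the one step correction (Bickel et al., 1993);
- least squares density fitting in an RKHS (Kanamori, Suzuki and Sugiyama, 2012);
- sparse grids and their near one dimensional rates (Smolyak, 1963; Lin, 2000);
- lower bounds by translated bumps (Stone, 1982).

Our lower bound also adapts the parity models that Shpitser and Pearl (2008) use to prove nonidentifiability.

## 3 Causal functions

**Definition 3.1 (Causal model).** Let $G$ be a finite directed acyclic graph with observed nodes $O$ and with hidden nodes that have no parents. The hidden variables $U$ are mutually independent and otherwise arbitrary.

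An observed node $i$ takes values in a Polish space with a known probability measure $\nu_i$, and $\nu=\bigotimes_i\nu_i$. Its *mechanism* $f_i(w_i\mid w_{\mathrm{pa}(i)},u)$ is a positive, bounded conditional density with respect to $\nu_i$. It depends on $u$ only through the hidden parents of $i$. For $S\subset O$, put
$$
Q_S(w)=E\Big\{\prod_{i\in S}f_i(w_i\mid w_{\mathrm{pa}(i)},U)\Big\}.
$$
The data are $n$ independent draws $W_1,\dots,W_n$ from the density $p=Q_O$. The *districts* of $S$ are its connected components when nodes with a common hidden parent are joined.

**Definition 3.2 (Causal function).** Let $D$, $V$ and $\{Y\}$ be disjoint subsets of $O$, where $Y$ has no children and $V$ may be empty. Each node of $D\cup V$ takes values in a unit cube with Lebesgue measure. We call the scalar coordinates of $z=(d,v)$ the *arguments*. For a known measurable $h$ with $|h|\le1$, define
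$$
\theta_0(z)=E\{h(Y)\mid do(D=d),V=v\},
$$
computed from the interventional density $Q_{O\setminus D}$.

Only part of the graph matters for $\theta_0$.

**Definition 3.3 (Relevant districts).** Let $A$ consist of $V\cup\{Y\}$ and all observed nodes with a directed path to this set that avoids $D$. Two nodes of $A$ are *linked* if they have a common hidden parent, or if one is a parent of the other and that parent is not in $V$.

Let $K$ be the component of $Y$ under these links. Its districts, collected in $\mathcal B$, are the *relevant districts*. Write $X=K\setminus V$, so that $x=w_X$ includes $y$.

Let $I_S$ be the operator that integrates out $w_S$ against $\nu$. A *formula* is a map $q\mapsto\Phi(q)$ built from a positive function $q$ by finitely many products, reciprocals and operators $I_S$.

**Lemma 3.1 (Identification).** We have
$$
\theta_0(z)=\frac{\int h(y)\prod_{B\in\mathcal B}Q_B(z,x)\,\mathrm d\nu(x)}{\int\prod_{B\in\mathcal B}Q_B(z,x)\,\mathrm d\nu(x)}. \tag{2}
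$$
If $\mathrm{pr}\{y\mid do(d),v\}$ is identifiable in $G$, then for each $B\in\mathcal B$ there is a formula $\Phi_B$, determined by the graph, such that $Q_B=\Phi_B(p)$.

Supplement A derives this lemma from the known identification theorems. We assume identifiability from now on.

**Definition 3.4 (Graphical dimensions).** For $S\subset K$, let $T(S)$ be the set of arguments that belong to a node of $S$ or to a parent of such a node. Put
$$
\kappa_{\rm dis}=\max_{B\in\mathcal B}|T(B)|,\qquad \kappa_{\rm mec}=\max_{i\in K}|T(i)|.
$$
A *packing* is a set of nodes of $K$ whose sets $T(i)$ are pairwise disjoint and all have size $\kappa_{\rm mec}$. Let $\mu_+$ be the largest size of a packing inside one district. Let $\mu_-$ be the largest size of a packing that is a single node or whose nodes all share one hidden parent.

Thus $1\le\mu_-\le\mu_+$. We assume $\kappa_{\rm mec}\ge1$, since otherwise $\theta_0$ is constant.

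Fix $s>0$ and $L\ge1$. Let $\|\cdot\|_s$ be the Hölder norm, which bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones.

**Assumption 3.1 (Smooth districts).** For all $B\in\mathcal B$ and all $x$, the function $z\mapsto Q_B(z,x)$ has Hölder norm at most $L$.

**Assumption 3.2 (Smooth mechanisms).** For all $i\in K$ and all $x,u$, the mechanism $f_i$, as a function of $z$, has Hölder norm at most $L$.

These assumptions are alternatives. We write
$$
(\kappa,\mu)=(\kappa_{\rm dis},1)\ \text{ under Assumption 3.1},\qquad(\kappa,\mu)=(\kappa_{\rm mec},\mu_+)\ \text{ under Assumption 3.2}.
$$
In the upper bounds, $C$ denotes a constant that depends only on $G$, the number of arguments, $s$ and $L$. Its value may change from line to line. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ always refer to $\mathbb L^1(\nu)$ and $\mathbb L^2(\nu)$.

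## 4 Algorithm

### 4.1 RKHS background

Let $\mathcal H$ be a separable RKHS of functions of $w$. Its feature map $\phi$ is measurable and satisfies $\|\phi(w)\|_{\mathcal H}\le1$, and $q(w)=\langle q,\phi(w)\rangle_{\mathcal H}$ for $q\in\mathcal H$.

**Assumption 4.1 (RKHS regularity).** The observed density satisfies $p\ge1/L$ and $\|p\|_{\mathcal H}\le L$.

In particular, $p\le L$. We need no source condition and no spectral decay.

Split the sample into two halves, with empirical measures $P_1$ and $P_2$. Write $P$ for the population measure and $M=\sum_{S\subset O}I_S$. For a bounded nonzero function $g$ and a number $\tau\ge1$, put
$$
\omega=M|g|,\qquad \lambda_g=\|g\|_2(\tau/n)^{1/2}+\|g\|_\infty\tau/n .
$$
Let $\hat p_g$ be the minimizer over $q\in\mathcal H$ of
$$
\int\omega q^2\,\mathrm d\nu-2P_1(\omega q)+\lambda\|q\|_{\mathcal H}^2,\qquad\lambda=\lambda_g, \tag{3}
$$
with its values then clipped to $[1/L,L]$. This ridge regression is accurate where $g$ and its marginals are large.

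### 4.2 Decoupled representation

A formula $\Phi$ has a derivative $\Phi_q'$, obtained by the product and reciprocal rules. Let $\Phi_q'^*$ be its adjoint in $\mathbb L^2(\nu)$. For a bounded function $a$, define
$$
\varphi=\Phi_{\hat p_g}'^*(ag),\qquad
\hat m_\Phi(a,g)=\int ag\,\Phi(\hat p_g)\,\mathrm d\nu+P_2\varphi-\int\varphi\,\hat p_g\,\mathrm d\nu. \tag{4}
$$

**Theorem 4.1 (Decoupling for every formula).** Suppose Assumption 4.1 holds. Let $g$ be fixed, and let $a$ depend only on the first half of the sample. With probability at least $1-4e^{-\tau}$,
$$
\Big|\hat m_\Phi(a,g)-\int ag\,\Phi(p)\,\mathrm d\nu\Big|\le C_\Phi\|a\|_\infty\lambda_g ,
$$
where $C_\Phi$ depends only on $\Phi$, $|O|$ and $L$.

*Sketch.* However deeply the ratios in $\Phi$ are nested, the second order remainder is bounded by a multiple of $\int\omega(\hat p_g-p)^2\mathrm d\nu$. For any bounded kernel, (3) makes this quantity as small as the first order noise. See Supplement B.

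### 4.3 Estimator

To evaluate a factor at a point $z$, we use a test function that reproduces products of smooth functions.

**Lemma 4.1 (Smoother for products).** Let $T_1,\dots,T_k$ be sets of at most $\kappa$ coordinates, with union $T$ and $k\le|O|$. Suppose that at most $\mu$ of those with size $\kappa$ can be pairwise disjoint. For each $z\in[0,1]^T$ and integer $J\ge1$ there is an explicit function $g$ on $[0,1]^T$ such that
$$
\|g\|_2^2+\|g\|_\infty\le CJ^{\mu-1}2^{\kappa J},\qquad\|g\|_1\le CJ^{|T|},
$$
and such that every product $F(t)=\prod_iF_i(t_{T_i})$ satisfies
$$
\Big|\int g(t)F(t)\,\mathrm dt-F(z)\Big|\le CJ^{\mu-1}2^{-sJ}\prod_i\|F_i\|_s .
$$

Let $g_{B,z,J}$ be this function for the single set $T(B)$ under Assumption 3.1, and for the sets $T(i)$, $i\in B$, under Assumption 3.2. It equals $1$ if $T(B)$ is empty. Under Assumption 3.2, $Q_B$ is an average over $u$ of products. So in both cases, for all $x$,
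$$
\big|I_{O\setminus X}(g_{B,z,J}Q_B)(x)-Q_B(z,x)\big|\le CJ^{\mu-1}2^{-sJ}. \tag{5}
$$

**Algorithm 4.1 (Estimation of causal functions).** Choose $J$ with $2^{(2s+\kappa)J}\asymp n(\log n)^{\mu-2}$. Let $\mathcal G$ be a regular grid of argument values with mesh of order $n^{-1/\min(s,1)}$, and put $\tau=\log(6|\mathcal B||\mathcal G|n^3)$. Choose $C_0$ so that $1/C_0\le\Phi_B(q)\le C_0$ whenever $1/L\le q\le L$. For each $z\in\mathcal G$:

1. Put $g_B=g_{B,z,J}$ and $\tilde g_B=g_{B,z,\lceil2J/3\rceil}$.
2. Let $\tilde Q_B$ be the function $I_{O\setminus X}\{\tilde g_B\Phi_B(\hat p_{\tilde g_B})\}$ of $x$, clipped to $[1/C_0,C_0]$.
3. Compute
$$
\tilde N=\int\prod_B\tilde Q_B\,\mathrm d\nu,\qquad\tilde\theta=\frac1{\tilde N}\int h\prod_B\tilde Q_B\,\mathrm d\nu,\qquad a_B=\frac{h-\tilde\theta}{\tilde N}\prod_{B'\ne B}\tilde Q_{B'}.
$$
4. Set $\hat\theta(z)=\tilde\theta+\sum_B\hat m_{\Phi_B}(a_B,g_B)$, clipped to $[-1,1]$.

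Off the grid, use the value at a nearest grid point.

Each correction localizes only the arguments in $T(B)$ and averages over all other variables. The hidden variables are never estimated.

## 5 Comparison of districts and mechanisms

The table evaluates Definition 3.4 for scalar treatments and a scalar $V$.

In the two longitudinal graphs the nodes are $D_1,X_1,\dots,D_H,X_H$, with $Y=X_H$. Each $D_t$ depends on the whole observed past, and each $X_t$ depends on $D_t$ and $X_1,\dots,X_{t-1}$. In both graphs the effect of all $H$ doses is identified by the $g$ formula (Robins, 1986).

| Causal function | Arguments | $\kappa_{\rm dis}$ | $\kappa_{\rm mec}$ | $\mu_-=\mu_+$ |
|---|---|---|---|---|
| Dose response: back door, front door, or any other identifying graph | 1 | 1 | 1 | 1 |
| Heterogeneous response, with $D$ and $V$ parents of $Y$ | 2 | 2 | 2 | 1 |
| Longitudinal, no hidden variable | $H$ | 1 | 1 | 1 |
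| Longitudinal, one hidden parent of every $X_t$ | $H$ | $H$ | 1 | $H$ |

The last row shows the difference between the two smoothness assumptions. Smoothness of the district factor gives the rate $(\log n/n)^{s/(2s+H)}$. Smoothness of the mechanisms gives
$$
(\log n/n)^{s/(2s+1)}(\log n)^{(H-1)(s+1)/(2s+1)}.
$$
The extra logarithm arises because a hidden parent can coordinate the scales at which its children respond to their doses. A total resolution $2^{-J}$ can be divided among $H$ mechanisms in about $J^{H-1}$ ways, and all these divisions can be present at once.

## 6 Uniform consistency and optimality

### 6.1 Finite sample rates

**Theorem 6.1 (Upper bounds).** Suppose the effect is identifiable, Assumption 4.1 holds, and either Assumption 3.1 or Assumption 3.2 holds. For $n\ge4$, with probability at least $1-n^{-3}$,
$$
\|\hat\theta-\theta_0\|_\infty\le C\,r_n(\kappa,\mu).
$$
The same order holds in expectation. The constant does not depend on the kernel or on the spaces in which the nodes outside $D\cup V$ take values.

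See Supplement C for the proof.

### 6.2 Minimax lower bounds

A lower bound cannot hold for every kernel, since a finite dimensional RKHS makes the problem parametric.

**Assumption 6.1 (Rich model).** Every observed node takes values in a unit cube with Lebesgue measure, and $h$ is not almost everywhere constant. The kernel is a product of Matérn kernels, one for each scalar coordinate $a$, of Sobolev order $\beta_a>1/2$. For every argument $a$, $\beta_a<1/2+s/\kappa$.

Let $\mathcal R_n^{\rm dis}$ and $\mathcal R_n^{\rm mec}$ denote $\inf_{\hat\theta}\sup E\|\hat\theta-\theta_0\|_\infty$. The supremum is over causal models on $G$ that satisfy Assumption 4.1 together with Assumption 3.1 or 3.2, respectively.

**Theorem 6.2 (Minimax rates).** Suppose the effect is identifiable, Assumption 6.1 holds for the corresponding $\kappa$, and $L$ is sufficiently large. As $n\to\infty$,
$$
\mathcal R_n^{\rm dis}\asymp r_n(\kappa_{\rm dis},1),\qquad
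r_n(\kappa_{\rm mec},\mu_-)\lesssim\mathcal R_n^{\rm mec}\lesssim r_n(\kappa_{\rm mec},\mu_+).
$$
Both lower bounds hold even if the treatments are known to be assigned independently and uniformly. With smooth mechanisms, the lower bound $r_n(\kappa_{\rm mec},1)$ holds even if the hidden variables are also revealed.

If each relevant district is a single node or has a hidden parent common to all its nodes, then $\mu_-=\mu_+$ and the second rate is exact. In every graph, revealing the hidden variables improves $\mathcal R_n^{\rm mec}$ by at most a power of $\log n$.

The theorem has a version that mentions no kernel.

**Corollary 6.1 (Hölder models).** Suppose the effect is identifiable, all observed nodes take values in unit cubes with Lebesgue measure, $h$ is not almost everywhere constant, and $L$ is sufficiently large. Consider causal models with $p\ge1/L$.

1. Suppose $s$ exceeds half the dimension of $W$. Over models with $\|p\|_s\le L$, the minimax risk has order $r_n(\kappa_{\rm dis},1)$.
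2. Suppose $s$ exceeds half the dimension of $(W_i,W_{\mathrm{pa}(i)})$ for every node $i$. Over models in which each $f_i$ has Hölder norm at most $L$ in these variables for every $u$, the minimax risk lies between the orders $r_n(\kappa_{\rm mec},\mu_-)$ and $r_n(\kappa_{\rm mec},\mu_+)$.

**Corollary 6.2 (Incremental responses and counterfactual distributions).** Suppose the conditions of Theorem 6.2 hold.

1. Under Assumption 3.1 with $s>1$, the minimax sup norm risk for $\nabla_z\theta_0$ has order $(\log n/n)^{(s-1)/(2s+\kappa_{\rm dis})}$.
2. For scalar $Y$, the risk bounds of Theorem 6.2 also hold for $\mathrm{pr}\{Y\le c\mid do(d),v\}$, in sup norm over $(c,d,v)$.

See Supplement D for the proofs.

### 6.3 Uniform confidence bands

**Assumption 6.2 (Approximable features).** For some $b>0$ there are orthogonal projections $R_j$ on $\mathcal H$, of rank at most $j$, with $\sup_w\|\phi(w)-R_j\phi(w)\|_{\mathcal H}=O(j^{-b})$.

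Every Hölder continuous kernel on a cube satisfies this condition: project onto the features of a regular grid.

For inference, run Algorithm 4.1 with
$$
2^{(2s+\kappa)J}\asymp n(\log n)^{\mu+3},\qquad\sigma^2=J^{\mu-1}2^{\kappa J}/n,
$$
and use the penalty $\lambda=\sigma/\log^2n$ in the fits $\hat p_{g_B}$.

Let $\varphi_z$ be the sum over $B$ of the functions $\varphi$ in (4) that are used at $z$. Let $e_i$ be independent standard normal variables, and let $n_2$ be the size of the second half of the sample. Define $\hat c$ as the conditional $1-\alpha$ quantile of
$$
S^*=\max_{z\in\mathcal G}\Big|n_2^{-1}\sum_{i\in\text{second half}}e_i\{\varphi_z(W_i)-P_2\varphi_z\}\Big|.
$$

**Theorem 6.3 (Uniform bands).** Suppose the conditions of Theorem 6.1 and Assumption 6.2 hold, and fix $\alpha\in(0,1)$. Uniformly over the model,
$$
\mathrm{pr}\big(\|\hat\theta-\theta_0\|_\infty\le\hat c+\sigma/\log n\big)\ge1-\alpha-o(1).
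$$
The half width of the band is $O_p\{r_n(\kappa,\mu)\log^{5/2}n\}$.

See Supplement E for the proof.

## Supplement A. Identification

Call $S'\subset S$ *ancestral* in $S$ if no node of $S\setminus S'$ is a parent of a node of $S'$. Call a set *reachable* if it is obtained from $O$ by repeatedly passing to an ancestral subset or to a district. We use two published results.

- **Unconditional effects** (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2008). The distribution of a set $Y'$ under $do(D')$ is identifiable if and only if every district of $A'$ is reachable. Here $A'$ consists of $Y'$ and its observed ancestors in the graph without $D'$.
- **Conditional effects** (Shpitser and Pearl, 2008). If $\mathrm{pr}\{y\mid do(d),v\}$ is identifiable, then $V$ splits into $V'$ and $V''$ with two properties. First, $\mathrm{pr}\{y,v'\mid do(d,v'')\}$ is identifiable. Second, $D\cup V'$ d-separates $Y$ from $V''$ once the arrows into $D$ and out of $V''$ are deleted.

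**Proof of Lemma 3.1.** We proceed in steps.

*1. Two identities.* If $S'$ is ancestral in $S$, integration in reverse topological order gives $Q_{S'}=I_{S\setminus S'}Q_S$. If disjoint sets $S$ and $S'$ share no hidden parent, independence gives $Q_{S\cup S'}=Q_SQ_{S'}$.

*2. The ratio.* The set $A$ is ancestral in $O\setminus D$, so its interventional density is $Q_A=Q_{A\setminus K}\prod_BQ_B$. By the definition of links, $Q_{A\setminus K}$ does not involve $x$, while each $Q_B$ involves only $(z,x)$. The integral of $Q_{A\setminus K}$ therefore cancels from the conditional expectation. This gives (2).

*3. Reachable sets have formulas.* Let $B$ be a district of $S$. Let $S_{\le i}$ and $S_{<i}$ be initial segments of $S$ in a topological order. They are ancestral in $S$. By step 1, for $i\in B$,
$$
Q_{S_{\le i}}/Q_{S_{<i}}=Q_{B\cap S_{\le i}}/Q_{B\cap S_{<i}}.
$$
The product over $i\in B$ telescopes to $Q_B$. By induction from $Q_O=p$, every reachable set has a formula.

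*4. Relevant districts are reachable.* Take $V'$ and $V''$ as above. Suppose that $K$ meets $V''$. Follow a chain of links from $Y$ to its first node in $V''$, inserting the common hidden parents.

All arrows of this chain survive the deletions, and all its nodes remain ancestors of $V\cup\{Y\}$. No link leaves a node of $V$ along an arrow. Hence each node of $V'$ on the chain is a collider whose two neighbors lie outside $D\cup V$.

In the moralized ancestral graph, $Y$ is therefore connected to $V''$ by a path that avoids $D\cup V'$. This contradicts d-separation, which is equivalent to separation in that graph (Lauritzen et al., 1990). So $K\cap V''=\emptyset$.

Now let $A'$ correspond to $Y'=V'\cup\{Y\}$ and $D'=D\cup V''$. Each node of $K$ has a directed path within $A$ to $V\cup\{Y\}$. Stopped at its first arrival, this path consists of links and so stays in $K$. Thus $K\subset A'\subset A$. Each district of $K$ is a district of $A$, hence of $A'$, and is therefore reachable. ∎

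## Supplement B. Algorithm derivation

We use the following inequality (Smale and Zhou, 2007, Lemma 2). Let $\xi_1,\dots,\xi_n$ be independent copies of a random element $\xi$ of a separable Hilbert space, with $\|\xi\|\le R$. With probability at least $1-2e^{-\tau}$,
$$
\Big\|n^{-1}\sum_i\xi_i-E\xi\Big\|\le2R\tau/n+(2\tau E\|\xi\|^2/n)^{1/2}. \tag{6}
$$

### B.1 Decoupling

In this subsection, constants depend only on $\Phi$, $|O|$ and $L$.

**Lemma B.1 (Expansion of a formula).** Let $q,\bar q$ take values in $[1/L,L]$, and put $\delta=\bar q-q$ and $\Delta\Phi=\Phi(\bar q)-\Phi(q)$. Pointwise, for every bounded $g$,
$$
|\Phi_q'g|+|\Phi_q'^*g|\le CM|g|,\qquad|\Delta\Phi-\Phi_q'\delta|\le CM(\delta^2),\qquad(\Delta\Phi)^2\le CM(\delta^2).
$$

*Proof.* Every subformula is bounded above and away from zero. Hence $\Phi'_q$ is a finite sum of compositions of bounded multiplications and operators $I_S$. Each $I_S$ is self adjoint, so $\Phi_q'^*$ has the same form. Since $I_SI_{S'}=I_{S\cup S'}$, the first bound follows.

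The first two bounds give $|\Delta\Phi|\le CM|\delta|$, because $|\delta|\le L$. Jensen's inequality then gives the third.

It remains to prove the second bound, which we do by induction on the formula. Write $\mathrm{Rem}(\Phi)=\Delta\Phi-\Phi'_q\delta$. This vanishes for $\Phi(q)=q$, and
$$
\begin{aligned}
\mathrm{Rem}(\Phi_1\Phi_2)&=\Phi_1(q)\mathrm{Rem}(\Phi_2)+\Phi_2(q)\mathrm{Rem}(\Phi_1)+\Delta\Phi_1\Delta\Phi_2,\\
\mathrm{Rem}(1/\Phi)&=-\frac{\mathrm{Rem}(\Phi)}{\Phi(q)^2}+\frac{(\Delta\Phi)^2}{\Phi(q)^2\Phi(\bar q)},\\
\mathrm{Rem}(I_S\Phi)&=I_S\mathrm{Rem}(\Phi).
\end{aligned}
$$
Each right side is at most $CM(\delta^2)$ in absolute value. This uses the induction hypothesis and the bound $I_SM\le2^{|O|}M$ on nonnegative functions. ∎

**Lemma B.2 (Weighted ridge regression).** Under Assumption 4.1, with probability at least $1-2e^{-\tau}$, we have $\int\omega(\hat p_g-p)^2\mathrm d\nu\le C\lambda_g$.

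*Proof.* Put $\Sigma=\int\omega\,\phi\otimes\phi\,\mathrm d\nu$ and $\xi=(P_1-P)(\omega\phi)$. The reproducing property gives $P(\omega\phi)=\Sigma p$. The minimizer $q$ of (3) thus satisfies
$$
q-p=(\Sigma+\lambda)^{-1}(\xi-\lambda p).
$$
Clipping can only reduce the pointwise error. Hence, for any penalty $\lambda>0$,
$$
\int\omega(\hat p_g-p)^2\mathrm d\nu\le\|\Sigma^{1/2}(q-p)\|_{\mathcal H}^2\le2\|(\Sigma+\lambda)^{-1/2}\xi\|_{\mathcal H}^2+2\lambda L^2. \tag{7}
$$
We have $\|\omega\|_2\le C\|g\|_2$, $\|\omega\|_\infty\le C\|g\|_\infty$ and $p\le L$. So (6) gives $\|\xi\|_{\mathcal H}\le C\lambda_g$. With $\lambda=\lambda_g$, the right side of (7) is at most $C\lambda_g$. ∎

**Proof of Theorem 4.1.** Write $\hat p=\hat p_g$. By the definition of the adjoint,
$$
\hat m_\Phi(a,g)-\int ag\,\Phi(p)\,\mathrm d\nu=(P_2-P)\varphi-\int ag\{\Phi(p)-\Phi(\hat p)-\Phi'_{\hat p}(p-\hat p)\}\,\mathrm d\nu. \tag{8}
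$$
Lemma B.1 gives $|\varphi|\le C\|a\|_\infty\omega$. So (6), applied conditionally on the first half, bounds the first term by $C\|a\|_\infty\lambda_g$.

Since $M$ is self adjoint, the second term is at most
$$
C\|a\|_\infty\int|g|\,M\{(\hat p-p)^2\}\,\mathrm d\nu=C\|a\|_\infty\int\omega(\hat p-p)^2\,\mathrm d\nu
$$
in absolute value. Apply Lemma B.2. ∎

### B.2 Smoother for products

**Proof of Lemma 4.1.** We may assume that $\|F_i\|_s\le1$ for all $i$.

*1. Building blocks.* Let $\mathcal V_j$ be the space of functions on $[0,1]$ that are polynomials of degree at most $|O|\lceil s\rceil$ on each dyadic interval of length $2^{-j}$. Let $\Pi_j$ be its reproducing kernel for the $\mathbb L^2$ inner product, with $\Pi_{-1}=0$.

The function $\Pi_j(z_a,\cdot)-\Pi_{j-1}(z_a,\cdot)$ lies in $\mathcal V_j$ and is orthogonal to $\mathcal V_{j-1}$. It is bounded by $C2^j$ and supported on an interval of length at most $2^{1-j}$. For a vector $\mathbf j=(j_a)_{a\in T}$ of nonnegative integers, put $|\mathbf j|=\sum_aj_a$ and
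$$
\Delta_{\mathbf j}(t)=\prod_{a\in T}\{\Pi_{j_a}(z_a,t_a)-\Pi_{j_a-1}(z_a,t_a)\}.
$$
These functions are mutually orthogonal. They satisfy $\|\Delta_{\mathbf j}\|_1\le C$ and $\|\Delta_{\mathbf j}\|_2^2+\|\Delta_{\mathbf j}\|_\infty\le C2^{|\mathbf j|}$.

*2. Coefficients of a product.* An *assignment* $\pi$ sends each $a\in T$ to an index with $a\in T_{\pi(a)}$. With the convention $\max\emptyset=0$, define
$$
\rho(\mathbf j)=\min_\pi\sum_i\max\{j_a:\pi(a)=i\}.
$$
Differences of piecewise Taylor polynomials give $F_i=\sum_{l\ge0}F_{i,l}$. Here $F_{i,l}$ is a polynomial of degree less than $s$ on each dyadic cube of side $2^{-l}$, and $\|F_{i,l}\|_\infty\le C2^{-sl}$.

As a function of $t_a$, the product $\prod_iF_{i,l_i}$ belongs to $\mathcal V_l$ with $l=\max\{l_i:a\in T_i\}$. It is therefore orthogonal to $\Delta_{\mathbf j}$ unless some assignment has $l_{\pi(a)}\ge j_a$ for all $a$. Summing geometric series for each assignment gives
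$$
\Big|\int\Delta_{\mathbf j}F\Big|\le C2^{-s\rho(\mathbf j)}.
$$
Since $\rho(\mathbf j)\ge|\mathbf j|/\kappa$, the series $\sum_{\mathbf j}\int\Delta_{\mathbf j}F$ converges absolutely. Its partial sums over $\max_aj_a\le j$ are local polynomial projections of $F$ evaluated at $z$. By continuity of $F$, its sum is $F(z)$.

*3. Counting.* Put $\gamma(\mathbf j)=\kappa\rho(\mathbf j)-|\mathbf j|$. Fix an optimal assignment $\pi$, and let $l_i=\max\{j_a:\pi(a)=i\}$ and $n_i=|\pi^{-1}(i)|$. Then
$$
\gamma(\mathbf j)=\sum_i(\kappa-n_i)l_i+\sum_a(l_{\pi(a)}-j_a),
$$
and every term is nonnegative. So each difference $l_{\pi(a)}-j_a$, and each $l_i$ with $n_i<\kappa$, is at most $\gamma(\mathbf j)$.

If $n_i=\kappa$, then $\pi^{-1}(i)=T_i$. These sets are disjoint, so there are at most $\mu$ such indices. The sum of their levels $l_i$ is determined by $\rho(\mathbf j)$ and the other levels. Consequently,
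$$
\#\{\mathbf j:\rho(\mathbf j)=r,\ \gamma(\mathbf j)=\gamma\}\le C(1+\gamma)^C(1+r)^{\mu-1}. \tag{9}
$$

*4. The smoother.* Define
$$
\Lambda=\{\mathbf j:\rho(\mathbf j)\le J+\gamma(\mathbf j)/(2\kappa)\},\qquad g=\sum_{\mathbf j\in\Lambda}\Delta_{\mathbf j}.
$$
On $\Lambda$ we have $|\mathbf j|\le\kappa J$, so $\|g\|_1\le CJ^{|T|}$. By orthogonality and (9),
$$
\begin{aligned}
\|g\|_2^2+\|g\|_\infty&\le C\sum_{\gamma\ge0}(1+\gamma)^C\sum_{r\le J+\gamma/(2\kappa)}(1+r)^{\mu-1}2^{\kappa r-\gamma}\\
&\le CJ^{\mu-1}2^{\kappa J}\sum_{\gamma\ge0}(1+\gamma)^C2^{-\gamma/2}.
\end{aligned}
$$
By step 2 and (9),
$$
\begin{aligned}
\Big|\int gF-F(z)\Big|&\le C\sum_{\gamma\ge0}(1+\gamma)^C\sum_{r>J+\gamma/(2\kappa)}(1+r)^{\mu-1}2^{-sr}\\
&\le CJ^{\mu-1}2^{-sJ}\sum_{\gamma\ge0}(1+\gamma)^C2^{-s\gamma/(2\kappa)}.
\end{aligned}
$$
Both series in $\gamma$ converge. ∎

## Supplement C. Uniform consistency proof

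**Proof of Theorem 6.1.** Write $r_n=r_n(\kappa,\mu)$ and $\sigma^2=J^{\mu-1}2^{\kappa J}/n$. We have $\tau\asymp J\asymp\log n$. The choice of $J$ and Lemma 4.1 give
$$
J^{\mu-1}2^{-sJ}\asymp\sigma\tau^{1/2}\asymp r_n,\qquad\lambda_{g_B}\le Cr_n .
$$
We work on the event that Lemma B.2 holds for every $\tilde g_B$ and Theorem 4.1 holds for every $(a_B,g_B)$, at all grid points. Its probability is at least $1-6|\mathcal B||\mathcal G|e^{-\tau}=1-n^{-3}$. Fix $z\in\mathcal G$.

*1. Preliminary estimates.* The function $\tilde g_B$ does not depend on $x$. By the Cauchy–Schwarz inequality and Lemmas B.1 and B.2,
$$
\begin{aligned}
\big\|I_{O\setminus X}[\tilde g_B\{\Phi_B(\hat p_{\tilde g_B})-Q_B\}]\big\|_2^2
&\le\|\tilde g_B\|_1\int|\tilde g_B|\{\Phi_B(\hat p_{\tilde g_B})-Q_B\}^2\,\mathrm d\nu\\
&\le C\|\tilde g_B\|_1\lambda_{\tilde g_B}.
\end{aligned}
$$
Combine this with (5) at level $\lceil2J/3\rceil$. Since clipping reduces the error,
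$$
\varepsilon^2:=\sum_B\|\tilde Q_B-Q_B(z,\cdot)\|_2^2\le CJ^C\big(2^{-4sJ/3}+2^{-\kappa J/6}\sigma\big). \tag{10}
$$
This is smaller than $\sigma$ by a positive power of $n$.

*2. Linearization.* Let $N$ be the denominator in (2), and put $\Xi=\sum_B\int a_BQ_B(z,\cdot)\,\mathrm d\nu$. The functions $a_B$ are bounded by $C$, and $\int a_B\tilde Q_B\,\mathrm d\nu=0$. Hence $|\Xi|\le C\varepsilon$.

Expanding the product $\prod_BQ_B$ around $(\tilde Q_B)$ gives
$$
N\{\theta_0(z)-\tilde\theta\}=\int(h-\tilde\theta)\prod_BQ_B(z,\cdot)\,\mathrm d\nu=\tilde N\,\Xi+O(\varepsilon^2).
$$
Also $N\ge1/C$ and $|\tilde N-N|\le C\varepsilon$. Therefore $|\theta_0(z)-\tilde\theta-\Xi|\le C\varepsilon^2$.

*3. Collecting results.* By (5), $\Xi$ differs from $\sum_B\int a_Bg_BQ_B\,\mathrm d\nu$ by at most $CJ^{\mu-1}2^{-sJ}$. Together with (8), this gives
$$
|\hat\theta(z)-\theta_0(z)|\le|(P_2-P)\varphi_z|+C\Big\{J^{\mu-1}2^{-sJ}+\varepsilon^2+\sum_B\int(M|g_B|)(\hat p_{g_B}-p)^2\,\mathrm d\nu\Big\}. \tag{11}
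$$
By (10) and the bounds in the proof of Theorem 4.1, each term is at most $Cr_n$.

Under either smoothness assumption, (2) gives $\|\theta_0\|_s\le C$. Passing to a nearest grid point thus adds at most $C/n$. The complementary event adds at most $2n^{-3}$ to the expected error. ∎

## Supplement D. Lower bound proof

**Proof of Theorem 6.2.** The upper bounds follow from Theorem 6.1. For the lower bounds, we construct causal models on $G$ that carry a local perturbation of one district to the outcome. Constants may now also depend on the kernel, on $h$ and on the dimensions.

Put $m=1$ under Assumption 3.1 and $m=\mu_-$ under Assumption 3.2. Choose $J$ with $2^{(2s+\kappa)J}\asymp n(\log n)^{m-2}$.

*1. Parity variables.* Number the links in $K$ by $e=1,2,\dots$. If two nodes are joined in both ways, count two links.

- For a link through a hidden parent, let $\xi_e$ be an independent random sign, stored in that parent.
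- For a link along an arrow out of $i\in X$, let $\xi_e=\cos(2\pi3^ew_{i1})$, where $w_{i1}$ is the first coordinate of $w_i$.

Since $h$ is not constant, the tensor cosine basis has a nonconstant element $\chi_0(y)$ with $\int h\chi_0\ne0$. Let $\chi_i$ be the product of $\xi_e$ over the links that touch $i$, multiplied by $\chi_0(y)$ if $i=Y$.

Consider a product $\prod_e\xi_e^{k_e}$ with all $k_e\in\{0,1,2\}$ and some $k_e=1$. Its mean over the signs and over $x$ is zero. For a sign this is immediate. For a cosine, the frequencies in the corresponding coordinate have the form $\sum_en_e3^e$, with $|n_e|\le2$ and some $n_e\ne0$. Such a sum cannot vanish, because its lowest nonzero coefficient is not divisible by $3$.

*2. Mechanisms.* Set $f_i=1$ for $i\notin K$. In particular, the treatments are assigned independently and uniformly. For $i\in K$, set
$$
f_i=1+\epsilon\chi_ib_i .
$$
The bounded function $b_i$ depends on the arguments $T(i)$, and possibly on hidden phases that are independent of the signs.

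This is a density in $w_i$ for small $\epsilon$, provided that $b_i$ integrates to zero in $w_i$ whenever $i\in V$. Indeed, $\chi_Y$ contains $\chi_0$, and every other node of $X$ has an outgoing link.

Fix a smooth function $\eta$ on $[0,1]$ with integral zero that equals $1$ on $[1/4,3/4]$. By default, take $b_i=\eta(w_{i1})$ for $i\in V$ and $b_i=1$ for $i\in X$. In step 3 we replace the default on a set $S_*$ of nodes in one district $B_*$. Write
$$
\Gamma(z)=E\Big(\prod_{i\in S_*}b_i\Big).
$$

Expand $\prod_{i\in K}f_i$ as a sum over subsets of $K$. Since $K$ is connected, every nonempty proper subset contains exactly one end of some link. By step 1, its term contributes nothing to either integral in (2). The denominator is therefore $1$, and
$$
\theta_0(z)=\int h\,\mathrm d\nu+c_0\epsilon^{|K|}\Gamma(z)\quad\text{when all arguments lie in }[1/4,3/4], \tag{12}
$$
with a constant $c_0\ne0$.

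Averaging over the signs alone shows in the same way that $Q_B$ contains only the empty term and the full term of $B$. Hence
$$
p=p_*\{1+\epsilon^{|B_*|}\chi_*(w)\Gamma(z)\}. \tag{13}
$$
Here $\chi_*$ is a fixed product of smooth univariate functions. The function $p_*$ is the density obtained by setting $f_i=1$ on $B_*$, and it is a fixed finite sum of such products.

*3. Perturbations.* Fix a smooth $\psi$ that is supported in $[-1,1]$, equals $1$ on $[-1/2,1/2]$, and has integral zero. For a center $\zeta\in[1/3,2/3]$, put
$$
\Psi_{i,j}(z)=\prod_{a\in T(i)}\psi\{2^j(z_a-\zeta)\}.
$$
For large $n$, all the univariate bumps used below are supported in $[1/4,3/4]$. In particular, $\Psi_{i,j}$ integrates to zero in $w_i$ when $i\in V$.

*Smooth districts.* Choose $B_*$ with $|T(B_*)|=\kappa$, and let $S_*=B_*$. Take $b_i=\Psi_{i,J}$ for $i\in B_*$, and multiply one of these functions by $2^{-sJ}$. Then
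$$
\Gamma(z)=2^{-sJ}\prod_{a\in T(B_*)}\psi^{k_a}\{2^J(z_a-\zeta)\}
$$
for fixed integers $k_a\ge1$. This function has bounded Hölder norm, so Assumption 3.1 holds for large $L$.

*Smooth mechanisms.* Let $S_*=\{i_1,\dots,i_m\}$ be a packing that attains $\mu_-$. If $m=1$, take $b_{i_1}=2^{-sJ}\Psi_{i_1,J}$.

If $m>1$, let the common hidden parent also store independent uniform phases $\Omega,\Theta_1,\dots,\Theta_{m-1}$ on $[0,2\pi]$. Put $\Theta_m=-J\Omega-\sum_{k<m}\Theta_k$ and
$$
b_{i_k}=\sum_{J/(2m)\le j\le J}\cos(j\Omega+\Theta_k)\,2^{-sj}\,\Psi_{i_k,j}.
$$
These functions are uniformly bounded. Let $t$ denote the sup norm distance from the center. Derivatives of $\Psi_{i_k,j}$ vanish unless $2^{-j-1}<t<2^{-j}$, so a derivative of $b_{i_k}$ of order $l\ge1$ is at most $Ct^{s-l}$. Integrating this bound for $l=\lceil s\rceil$ along segments gives $\|b_{i_k}\|_s\le C$, whatever the phases. So Assumption 3.2 holds for large $L$.

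Writing the cosines as exponentials gives
$$
E\prod_k\cos(j_k\Omega+\Theta_k)=2^{1-m}\,1\Big(\sum_kj_k=J\Big).
$$
Therefore
$$
\Gamma=2^{1-m}\,2^{-sJ}\sum_{\substack{j_1+\dots+j_m=J\\ j_k\ge J/(2m)}}\ \prod_k\Psi_{i_k,j_k}.
$$
The number of terms is of order $J^{m-1}$. The terms are orthogonal: the sets $T(i_k)$ are disjoint, and a finer univariate bump has integral zero and is supported where a coarser one equals $1$.

In both constructions, therefore,
$$
\Gamma(\zeta,\dots,\zeta)\asymp J^{m-1}2^{-sJ}\asymp r_n(\kappa,m),\qquad\|\Gamma\|_2^2\le CJ^{m-1}2^{-(2s+\kappa)J}\le CJ/n. \tag{14}
$$

*4. Membership in the RKHS ball.* For small $\epsilon$, all mechanisms lie in $[1/2,3/2]$, so $p\ge2^{-|O|}$.

A univariate bump of width $2^{-j}$, multiplied by a fixed smooth function, has Sobolev norm of order $\beta$ at most $C2^{j(\beta-1/2)}$. Norms multiply across coordinates in a tensor product RKHS. In each term of $\Gamma$, the levels of the coordinates sum to $\kappa J$. Let $\beta$ be the largest order among the arguments. Then (13) gives
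$$
\|p\|_{\mathcal H}\le C+CJ^{m-1}2^{-sJ}2^{\kappa J(\beta-1/2)}\le C,
$$
by Assumption 6.1. So Assumption 4.1 holds for large $L$.

*5. Testing.* Let $\zeta$ range over a grid in $[1/3,2/3]$ with spacing $3\cdot2^{-J/(2m)}$. The number $N_0$ of centers satisfies $\log N_0\ge J/C$. The corresponding functions $\Gamma$ have disjoint supports. By (12) and (14), the causal functions are separated in sup norm by a constant multiple of $\epsilon^{|K|}r_n(\kappa,m)$.

By (13) and (14), the Kullback–Leibler divergence of each sample distribution from that of $p_*$ is at most
$$
n\int(p-p_*)^2/p_*\,\mathrm d\nu\le C\epsilon^2J .
$$
By Fano's inequality, any rule for recovering $\zeta$ errs with average probability at least $1-(C\epsilon^2J+\log2)/\log N_0$. This exceeds $1/2$ for a small fixed $\epsilon$ and large $n$. The minimax risk is thus at least a constant multiple of $r_n(\kappa,m)$.

*6. Revealed hidden variables.* The construction for smooth mechanisms with $m=1$ is available in every graph. It changes a single mechanism by $\epsilon\chi_{i_1}\Gamma$. The divergence bound in step 5 then also holds for the joint law of $(W,U)$, which proves the last claim. ∎

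**Proof of Corollary 6.1.** The models constructed above belong to the stated classes, which gives the lower bounds.

For the upper bounds, recall that on a cube of dimension $k<2s$, the Hölder space embeds in a Sobolev RKHS of any order strictly between $k/2$ and $s$.

In part 1, this gives Assumption 4.1 with a larger constant. Assumption 3.1 follows because formulas preserve Hölder bounds for functions that are bounded below.

In part 2, Assumption 3.2 is immediate. Take a Sobolev kernel in $(w_i,w_{\mathrm{pa}(i)})$ for each $i$, and let $\mathcal H$ correspond to the product of these kernels. The norm of $\prod_if_i$ in $\mathcal H$ is at most the product of the individual norms (Aronszajn, 1950). Averaging over $u$ preserves this bound, so Assumption 4.1 holds. Apply Theorem 6.1. ∎

**Proof of Corollary 6.2.** For part 1, partition the domain into cubes of side $\delta\asymp r_n(\kappa_{\rm dis},1)^{1/s}$. On each cube, project $\hat\theta$ onto the polynomials of degree less than $s$, and differentiate. Comparison with a Taylor polynomial of $\theta_0$ bounds the error by $C(\|\hat\theta-\theta_0\|_\infty+\delta^s)/\delta$, whose expectation has the stated order.

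For the lower bound, take two causal functions from the district construction. Their difference changes from order $2^{-sJ}$ to zero over a distance $2^{-J}$. Their gradients are thus separated by order $2^{-(s-1)J}$, and step 5 applies.

For part 2, apply Theorem 6.1 to $h(y)=1(y\le c)$ for $c=0,1/n,\dots,1$, and take a union bound. By (2), the counterfactual density is bounded by $C$, so rounding $c$ costs at most $C/n$. The lower bounds follow by taking $c=1/2$. ∎

## Supplement E. Confidence band proof

We use the following consequence of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Corollary 4.2). Consider $n$ independent, identically distributed centered vectors whose dimension is polynomial in $n$. Suppose that each coordinate $\xi$ satisfies
$$
E\xi^2\ge1,\qquad E|\xi|^3\le B_n,\qquad E\xi^4\le B_n^2,\qquad E\exp(|\xi|/B_n)\le2,
$$
and that $B_n^2\log^7n/n\to0$. Then, uniformly over rectangles, the normalized sum is approximated in distribution by the Gaussian vector with the same covariance. The same holds for its Gaussian multiplier bootstrap, with probability tending to one. The errors are uniform over distributions that satisfy these bounds.

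**Proof of Theorem 6.3.** Put $\bar v=J^{\mu-1}2^{\kappa J}=n\sigma^2$. Note that $\sigma$ decays polynomially in $n$.

*1. Remainder.* Consider a fit $\hat p_{g_B}$, in the notation of Lemma B.2. The vector $\omega(W)(\Sigma+\lambda)^{-1/2}\phi(W)$ has norm at most $C\bar v\lambda^{-1/2}$. Its second moment is at most $C\bar v\,\mathrm{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}$.

The eigenvalues of $\Sigma$ beyond the $j$th sum to at most $\int\omega\|\phi-R_j\phi\|^2_{\mathcal H}\,\mathrm d\nu$. By Assumption 6.2,
$$
\mathrm{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}\le j+O(\|g_B\|_1j^{-2b}/\lambda).
$$
Take $j=\lceil\sigma^{-1/2}\rceil$. By (6) and (7), with probability tending to one, simultaneously over the grid,
$$
\int\omega(\hat p_{g_B}-p)^2\,\mathrm d\nu=O\{\lambda+(\sigma^{3/2}+\sigma^{1+b})\log^Cn\}=O(\sigma/\log^2n).
$$
The new choice of $J$ gives $J^{\mu-1}2^{-sJ}=O(\sigma/\log^2n)$, and (10) still holds. By (11), with probability tending to one,
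$$
\|\hat\theta-\theta_0\|_\infty\le S+O(\sigma/\log^2n),\qquad S=\max_{z\in\mathcal G}|(P_2-P)\varphi_z|. \tag{15}
$$

*2. Gaussian approximation.* Condition on the first half of the sample. By Lemmas B.1 and 4.1, $\|\varphi_z\|_\infty\le C\bar v$ and $P\varphi_z^2\le C\bar v$.

The variances may be degenerate, so we add noise for the purpose of the proof. Let $\varsigma_{iz}$ be independent random signs, put $\iota=\log^{-2}n$, and define
$$
\xi_{iz}=\frac{\varphi_z(W_i)-P\varphi_z}{\iota\bar v^{1/2}}+\varsigma_{iz}.
$$
The moment conditions hold with $B_n=C\bar v^{1/2}\iota^{-3}$, and $B_n^2\log^7n/n\to0$.

Let $\bar S$ and $\bar S^*$ be the versions of $S$ and $S^*$ computed from $\iota\bar v^{1/2}\xi_{iz}$. The distribution function of $\bar S$, and the conditional distribution function of $\bar S^*$, are uniformly approximated by that of one Gaussian maximum.

*3. Coverage.* Put $\delta=C\iota\sigma(\log n)^{1/2}$. Sub-Gaussian maximal inequalities give $|S-\bar S|\le\delta$ with probability tending to one. They also give $|S^*-\bar S^*|\le\delta$ with conditional probability tending to one.

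Hence, with probability tending to one, $\hat c+\delta$ is at least the $1-\alpha-o(1)$ quantile of the Gaussian maximum. It follows that
$$
\mathrm{pr}(S\le\hat c+2\delta)\ge1-\alpha-o(1).
$$
Since $\delta=o(\sigma/\log n)$, (15) gives the coverage claim.

*4. Width.* Applying (6) to $\varphi_z^2$ gives $\max_zP_2\varphi_z^2\le C\bar v$ with probability tending to one. The Gaussian maximal inequality then gives $\hat c=O_p\{\sigma(\log n)^{1/2}\}$. By the choice of $J$, $\sigma(\log n)^{1/2}\le Cr_n(\kappa,\mu)\log^{5/2}n$. ∎

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.

Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *J. Mach. Learn. Res.* 23.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

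Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Jung, Y., Tian, J. and Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. *AAAI*.

Kanamori, T., Suzuki, T. and Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. *Mach. Learn.* 86.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79.

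Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* 28.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

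Shpitser, I. and Pearl, J. (2008). Complete identification methods for the causal hierarchy. *J. Mach. Learn. Res.* 9.

Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.

Singh, R., Xu, L. and Gretton, A. (2020). Kernel methods for causal functions: Dose, heterogeneous, and incremental response curves. arXiv:2010.04855.

Singh, R., Xu, L. and Gretton, A. (2021). Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.* 26.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Takatsu, K. and Westling, T. (2025). Debiased inference for a covariate-adjusted regression function. *J. R. Stat. Soc. B* 87.

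Tian, J. (2004). Identifying conditional causal effects. *UAI*.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
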